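# Rounding Almost Satisfiable Linear Equations: A Trichotomy for Maltsev Constraints and the Leading Constant mod m

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that some assignment violates only a fraction $\varepsilon$ of a system of constraints. We determine the order of the fraction that a polynomial time algorithm must violate, for every fixed finite constraint language with a Maltsev polymorphism. This covers linear equations of bounded length over any finite ring. The fraction is $\Theta(\varepsilon)$, or is $\Theta(\sqrt\varepsilon)$, or does not tend to zero. For equations $ax+by=c \bmod m$ we also find the leading constant as $\varepsilon\to0$. It has order $\sum\sqrt{\log p}$, summed over the prime factors of $m$ with multiplicity. The algorithms are randomized. The lower bounds are **NP**-hardness results, and those of order $\sqrt\varepsilon$ use the recent proof of the Unique Games Conjecture.

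## 1 Introduction

A consistent linear system over a finite ring is easy to solve. If the best assignment violates a fraction $\varepsilon$ of the equations, we ask instead for the smallest violated fraction, or *loss*, that an efficient algorithm can guarantee. With three unknowns per equation mod a prime $p$, random guessing is optimal [14]. Andersson, Engebretsen and Håstad [1] showed that two unknowns behave differently, by representing each variable as a constellation of vectors in a semidefinite program. For small $\varepsilon$ the optimal loss mod $p$ is now known to be $\Theta(\sqrt{\varepsilon\log p})$ [7, 17].

This bound uses the fact that a two-variable equation over a field is a bijection between values. Zero divisors destroy that property. The equation $y=2x \bmod 4$ fixes the low digit of $y$ and ties its high digit to the low digit of $x$. Over some rings, two-variable equations even simulate three-variable ones [8]. When they do not, the best general bound we know of on a domain $D$ is $O(\varepsilon^{1/(6|D|+7)})$, due to Dalmau et al. [9]. They ask whether the exponent in their theorem has to depend on the domain.

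We show that for linear equations it does not. Our first result, Theorem 12, applies to every finite constraint language with a Maltsev polymorphism, the abstract form of $x-y+z$. After passing to the core of the language, which changes no optimum, there are three cases.

- If the language has a majority polymorphism and symmetric polymorphisms of all arities, the optimal loss is $\Theta(\varepsilon)$.
- If it has a majority polymorphism but lacks a symmetric one of some arity, the optimal loss is $\Theta(\sqrt\varepsilon)$.
- If it has no majority polymorphism, the loss cannot tend to zero unless $\mathbf P=\mathbf{NP}$. This case follows from earlier work.

Our second result gives the constant for two-variable equations mod $m$. Let $M_r$ be the expected maximum of $r$ independent $\mathrm N(0,1)$ variables, so that $M_r=\Theta(\sqrt{\log r})$. Put

$$b_r=\sqrt{2/\pi}\,M_r,\qquad C_m=\sum_{p^k\,\|\,m}\Bigl(k-1+\sqrt{\tfrac p{p-1}}\Bigr)b_p, \tag{1}$$

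where the sum is over the maximal prime powers dividing $m$. Let $L$ be the number of prime factors of $m$, counted with multiplicity. Theorem 9 achieves loss $(1+O(\varepsilon^{1/6}))C_m\sqrt\varepsilon$, uniformly in $m$. Theorem 16 shows that this is optimal up to a factor $1+o(1)$ whenever $C_m\sqrt\varepsilon\,\log^2(2L)\to0$.

For $m=2^k$ the loss in this range is $\Theta(k\sqrt\varepsilon)$, whereas every unique game with $2^k$ labels admits loss $O(\sqrt{k\varepsilon})$. Composite moduli can therefore be much harder than primes of the same size.

All our lower bounds of order $\sqrt\varepsilon$ use the Unique Games Theorem [23]. A reader who prefers not to rely on that preprint can read them as conditional on the Unique Games Conjecture.

## 2 Preliminaries

**Definition 1.** A *template* $\Gamma$ is a finite set of relations on a finite domain $D$. An instance is a list of constraints from $\Gamma$ with positive weights summing to one. The *loss* of an assignment is the weight of the violated constraints. The *optimum* is the least loss of any assignment.

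**Definition 2.** A *polymorphism* is an operation on $D$ that preserves every relation of $\Gamma$ when applied coordinatewise. A polymorphism $f$ is

- *Maltsev* if $f(x,y,y)=f(y,y,x)=x$;
- *majority* if $f(x,x,y)=f(x,y,x)=f(y,x,x)=x$;
- *symmetric* if it is invariant under permutations of its arguments.

The template is a *core* if all its unary polymorphisms are permutations.

Every template restricts to a core with the same optima, and the core inherits a Maltsev polymorphism [5]. The equations $ax+by=c$ over a finite ring form a core with the Maltsev polymorphism $x-y+z$.

Whether they have a majority polymorphism depends on the ring. Give $\boldsymbol Z_{p^k}$ or $\boldsymbol F_q[s,t]/(s,t)^2$ the ultrametric $d$ defined by the powers of the maximal ideal. The operation that returns $y$ if $d(y,z)<d(x,y)$, and $x$ otherwise, commutes with all maps $x\mapsto ax+c$, so it is a majority polymorphism. Over $\boldsymbol F_2[s,t]/(s^2,t^2)$, an example from [8], the equations $stu=0$, $x=su$, $y=tu$, $z=(s+t)u$ define the relation $x+y=z$ on $\{0,st\}$. No majority operation preserves it.

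### 2.1 Earlier work

Barto and Kozik [4] proved that vanishing loss is achievable for all templates of bounded width. Loss $O(\sqrt\varepsilon)$ is known for templates preserved by the dual discriminator [9], and $O(\sqrt\varepsilon\log(1/\varepsilon))$ for those preserved by plurality [6]. Neither class contains the equations mod 4. Dalmau, Krokhin and Manokaran [11] related loss $O(\varepsilon)$ to Lipschitz distributions on symmetric polymorphisms. Dabrowski et al. [8] studied equations over rings from the viewpoint of parameterized approximation.

For binary constraints we use the standard semidefinite program. It has a unit vector $\mathbf e$ and, for each variable, pairwise orthogonal vectors $(u_a)_{a\in D}$ with sum $\mathbf e$. For a constraint $R$ on variables with vectors $u$ and $v$ it requires

$$\mu(a,b):=\langle u_a,v_b\rangle\ge0 .$$

Then $\mu$ is a distribution with marginals $|u_a|^2$ and $|v_b|^2$. The *cost* of the constraint is $1-\mu(R)$, and the program minimizes the average cost. The standard linear program is similar. It has a distribution $(u_a)$ for each variable and a joint distribution $\mu$ with these marginals for each constraint. Both programs are relaxations. As usual we ignore the solver's numerical error, which can be made exponentially small.

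We use two known hardness results.

**Theorem 1** (Raghavendra [24], combined with [23]). *Suppose that an instance of a binary template has semidefinite value at most $\varepsilon$ and optimum at least $\ell$. Then for every $\gamma>0$ it is **NP**-hard to distinguish instances of that template with optimum at most $\varepsilon+\gamma$ from those with optimum at least $\ell-\gamma$.*

**Theorem 2** (see [12] and [10]). *A core with a Maltsev polymorphism and no majority polymorphism does not have bounded width. Consequently, unless $\mathbf P=\mathbf{NP}$, no polynomial time algorithm for it has loss tending to zero with the optimum.*

We regard $D$ as an algebra whose operations are the polymorphisms. A *subalgebra* is a nonempty subset closed under them, and a *congruence* is an equivalence relation preserved by them. A *section* is an algebra isomorphic to a quotient of a subalgebra of $D$. Subalgebras and quotients of sections are again sections.

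If $\Gamma$ has both a Maltsev and a majority polymorphism, the following classical facts hold [16].

- **(F1)** Every relation of $\Gamma$ is the conjunction of its projections onto at most two coordinates.
- **(F2)** Every nonempty binary relation preserved by the polymorphisms equals $\{(a,b)\in B\times B':\pi(a)=\pi'(b)\}$. Here $B,B'$ are subalgebras and $\pi,\pi'$ are homomorphisms onto a common section.
- **(F3)** Let $\theta_i$ be congruences of a section. If $a_i\equiv a_j \pmod{\theta_i\vee\theta_j}$ for all $i,j$, then some $a$ satisfies $a\equiv a_i\pmod{\theta_i}$ for all $i$.

### 2.2 Our construction

By (F2), a constraint says that two homomorphisms agree. We therefore look for a rounding procedure that commutes with all homomorphisms. We treat both relaxations together, using a parameter $\nu\in\{1,2\}$.

**Definition 3.** A *constellation of order $\nu$* on a set $A$ is a family $u=(u_a)_{a\in A}$ with $\|u\|:=(\sum_a|u_a|^\nu)^{1/\nu}=1$. For $\nu=1$ its members are nonnegative reals. For $\nu=2$ they are pairwise orthogonal vectors in $\boldsymbol R^n$. A map $\pi:A\to A'$ sends $u$ to the constellation $\pi u$ with members $\sum_{a\in\pi^{-1}(c)}u_a$.

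For $B\subseteq A$, let $d_B(u)$ be the norm of the part of $u$ outside $B$. When $d_B(u)\le1/2$, let $u^B$ be the constellation obtained by deleting that part and renormalizing. The function $d_B$ is 1-Lipschitz, and

$$\|u-u^B\|\le2d_B(u),\qquad \|u^B-v^B\|\le4\|u-v\| .$$

**Definition 4.** A *rounding rule of order $\nu$* gives, for each section $A$ and each constellation $u$ on $A$, a random element $\rho_A(u)\in A$. All these elements are defined on one probability space, and they satisfy:

- **(R1)** $\pi(\rho_A(u))=\rho_{A'}(\pi u)$ almost surely, for every homomorphism $\pi:A\to A'$;
- **(R2)** $\Pr[\rho_A(u)\ne\rho_A(v)]=O(\|u-v\|)$.

Here and in Sec. 3.1, implied constants depend only on $\Gamma$. In particular they do not depend on $n$.

**Lemma 3.** *Let $\Gamma$ have Maltsev and majority polymorphisms and a rounding rule of order $\nu$. Round a solution of the linear ($\nu=1$) or semidefinite ($\nu=2$) program by applying $\rho_D$ to each variable. Then a constraint of the form (F2) with cost $\epsilon$ is violated with probability $O(\epsilon^{1/\nu})$.*

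*Proof.* We may assume $\epsilon\le1/4$. Let $u,v$ be the two constellations and $C$ the common section. Both $d_B(u)$ and $d_{B'}(v)$ are at most $\epsilon^{1/\nu}$. For $c\in C$, the quantity

$$\Bigl|\sum_{\pi(a)=c}u_a-\sum_{\pi'(b)=c}v_b\Bigr|^\nu$$

is at most the $\mu$-probability that exactly one of $a\in\pi^{-1}(c)$ and $b\in\pi'^{-1}(c)$ holds. These probabilities sum to at most $2\epsilon$. Hence $\|\pi u^B-\pi'v^{B'}\|=O(\epsilon^{1/\nu})$.

By (R1) and (R2), except with probability $O(\epsilon^{1/\nu})$, we have $\rho_D(u)=\rho_B(u^B)$, $\rho_D(v)=\rho_{B'}(v^{B'})$ and

$$\pi(\rho_B(u^B))=\rho_C(\pi u^B)=\rho_C(\pi'v^{B'})=\pi'(\rho_{B'}(v^{B'})).\qquad\square$$

## 3 Our algorithms

We first construct rounding rules for general templates. We then give a separate algorithm for equations mod $m$, where we keep track of the constant.

### 3.1 General templates

Throughout this section $\Gamma$ is a core with Maltsev and majority polymorphisms. We say that $\Gamma$ *has fixed points* if every group of automorphisms of every section fixes some element. We build a rule of order 2 in all cases, and a rule of order 1 when $\Gamma$ has fixed points.

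The construction is by induction on the size of the section, and one-element sections are trivial. Let $A$ be a section, and suppose that (R1) and (R2) hold among all smaller sections. We call the randomness used so far *old*.

Compatibility with quotients forces $\rho_A(u)$ into the set

$$T(u)=\{a\in A:\ a/\theta=\rho_{A/\theta}(u/\theta)\text{ for every congruence }\theta\text{ other than equality}\}.$$

By (R1) for the maps $A/\theta\to A/(\theta\vee\theta')$, the prescribed classes satisfy the hypothesis of (F3). So almost surely $T(u)$ is nonempty, and it is a class of a congruence. By (R2),

$$\Pr[T(u)\ne T(v)]=O(\|u-v\|). \tag{2}$$

Compatibility with subalgebras prescribes $\rho_A(u)=\rho_B(u)$ when $u$ is supported on a proper subalgebra $B$. This value lies in $T(u)$, by (R1) for the maps $B\to A/\theta$.

We extend these prescribed values in the manner of Whitney [25]. Let $d(u)$ be the minimum of $1/4$ and all $d_B(u)$, where $B$ ranges over proper subalgebras. The new random choices will have Lipschitz constant $O(1/d(u))$, but they will affect the output only with probability $O(d(u))$.

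A *marking* of $A$ is a sequence of distinct elements generating $A$ if $\nu=2$. It is the empty sequence if $\nu=1$.

**Lemma 4.** *Assume that $\nu=2$ or that $\Gamma$ has fixed points. Then there is a function $\operatorname{pick}(\sigma,T)\in T$, defined for markings $\sigma$ and congruence classes $T$, that commutes with the automorphisms of $A$.*

*Proof.* It suffices to show that the stabilizer $H$ of $(\sigma,T)$ fixes an element of $T$. We can then choose such an element for one pair in each orbit and transport it to the others. For $\nu=2$ the stabilizer is trivial.

For $\nu=1$, the group $H$ acts on the subalgebra generated by $T$. It therefore fixes an element $f(t_1,\dots,t_j)$, where $f$ is a polymorphism and all $t_i\in T$. Since $\Gamma$ is a core, $f_0(x)=f(x,\dots,x)$ is a permutation whose inverse is a polymorphism. The element $f_0^{-1}f(t_1,\dots,t_j)$ is also fixed by $H$. It is congruent to $f_0^{-1}f(t_1,\dots,t_1)=t_1$, so it lies in $T$. □

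**Algorithm 1** (the map $\rho_A$). Draw a uniform $\tau\in[1,2]$ and a standard Gaussian vector $g$, independently of the old randomness. The same $\tau$ and $g$ are used for all $u$.

1. If $d(u)=0$, return $\rho_B(u)$, where $B$ is generated by the support of $u$.
2. Let $\mathcal B(u)$ be the set of proper subalgebras $B$ with $d_B(u)\le\tau d(u)$. If it is nonempty, and the values $\rho_B(u^B)$ for $B\in\mathcal B(u)$ all equal one element of $T(u)$, return that element.
3. Otherwise return $\operatorname{pick}(\sigma(u),T(u))$. For $\nu=2$, the sequence $\sigma(u)$ lists the elements $a$ with $|u_a|\ge\tau d(u)/(2|A|)$, in decreasing order of $\langle g,u_a\rangle/|u_a|$.

The elements omitted from $\sigma(u)$ carry norm less than $d(u)$. So the listed elements lie in no proper subalgebra, and $\sigma(u)$ is a marking. We run the construction for one $A$ in each isomorphism class and transport it to the isomorphic copies.

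**Lemma 5.** *Property (R1) holds among all sections of size at most $|A|$.*

*Proof.* Every homomorphism is a quotient map followed by an isomorphism and an inclusion. The output always lies in $T(u)$, which handles proper quotients. Step 1 and the induction hypothesis handle proper inclusions.

An automorphism of $A$ induces isomorphisms among its proper subalgebras and among its proper quotients. By induction it commutes with $T$ and with the values $\rho_B(u^B)$. It preserves $d$, and it commutes with $\mathcal B$, $\sigma$ and $\operatorname{pick}$. Hence it commutes with $\rho_A$. □

**Lemma 6.** *Property (R2) holds for $A$.*

*Proof.* We first compare two proper subalgebras. If $d_B(u)$, $d_{B'}(v)$ and $\|u-v\|$ are all at most $t\le1/6$, then

$$\Pr[\rho_B(u^B)\ne\rho_{B'}(v^{B'})]=O(t). \tag{3}$$

Indeed, $d_{B\cap B'}(u)\le3t$, so $B\cap B'$ is nonempty and $u^{B\cap B'}$ is within $O(t)$ of both $u^B$ and $v^{B'}$. By induction, both values equal $\rho_{B\cap B'}(u^{B\cap B'})$ except with probability $O(t)$.

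Let $G(u)$ be the event that the values $\rho_B(u^B)$ with $d_B(u)\le2d(u)$ all coincide and lie in $T(u)$. It depends only on the old randomness. Since $\rho_B(u^B)\in T(u^B)$, the bounds (2) and (3) give

$$\Pr[\overline{G(u)}]=O(d(u)). \tag{4}$$

If $d(u)<1/4$ and $G(u)$ occurs, then $\rho_A(u)$ is this common value, whatever $\tau$ and $g$ are.

Now put $\delta=\|u-v\|$ and $d=d(u)$. We may assume $\delta<1/40$.

Suppose first that $\delta\ge d/4$. Then $d(u),d(v)\le5\delta$. Choose $B$ and $B'$ attaining these two minima. By (4), the outputs are $\rho_B(u^B)$ and $\rho_{B'}(v^{B'})$ except with probability $O(\delta)$. Now apply (3).

Suppose next that $\delta<d/4$. We use two events.

- $E$ is the event that $T(u)=T(v)$, and that $\rho_B(u^B)=\rho_B(v^B)$ for every proper $B$ for which both sides are defined. It fails with probability $O(\delta)$.
- $F$ is the event that $\mathcal B(u)=\mathcal B(v)$ and $\sigma(u)=\sigma(v)$. It depends only on $\tau$ and $g$.

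Each threshold involving $\tau$ separates $u$ from $v$ with probability $O(\delta/d)$. For the elements listed in $\sigma$, the normalized vectors move by $O(\delta/d)$. The difference of two such vectors has length $\sqrt2$, so each comparison made with $g$ changes with probability $O(\delta/d)$. Thus $\Pr[\overline F]=O(\delta/d)$.

The outputs agree on $E\cap F$, which settles the case $d\ge1/8$. If $d<1/8$, let $B$ attain $d(u)$. Then $d(v)<1/4$ and $d_B(v)\le2d(v)$. So the outputs also agree on $E\cap G(u)\cap G(v)$, where both equal $\rho_B(u^B)$. By independence and (4), they differ with probability at most

$$\Pr[\overline E]+\Pr[\overline F]\cdot\Pr\bigl[\overline{G(u)\cap G(v)}\bigr]=O(\delta)+O(\delta/d)\,O(d)=O(\delta).\qquad\square$$

This completes the induction.

**Theorem 7.** *Let $\Gamma$ be a core with Maltsev and majority polymorphisms. There is a randomized polynomial time algorithm with expected loss $O(\sqrt\varepsilon)$ on instances with optimum $\varepsilon$. If $\Gamma$ has fixed points, expected loss $O(\varepsilon)$ is achievable. Moreover, $\Gamma$ has fixed points if and only if it has symmetric polymorphisms of all arities.*

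*Proof.* By (F1) we may replace each constraint by its binary projections, viewing a unary constraint as a binary one with a repeated variable. This changes losses by a constant factor. Solve the relaxation and apply the rule. Lemma 3 and the concavity of $\epsilon^{1/\nu}$ give both bounds.

A symmetric operation applied to an orbit of a group of automorphisms yields a fixed point. Conversely, given a rule of order 1, define $f(a_1,\dots,a_j)$ by applying $\rho_D$ to the empirical distribution of the arguments. This operation is symmetric. By Lemma 3 with $\epsilon=0$ and by (F1), it is almost surely a polymorphism. □

### 3.2 Equations mod m

In this section implied constants are absolute. We determine the digits of each variable one at a time. The basic step combines the rounding of [1] with length thresholds in the spirit of [7] and correlated sampling as in [19].

**Algorithm 2.** The input is a family of orthogonal vectors $u_1,\dots,u_p$, with weights $w_a=|u_a|^2$ of total $W\in(0,1]$. The randomness is a standard Gaussian vector $g$ and a sequence of independent uniform points in $(0,1]\times\{1,\dots,p\}$.

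Put $S(t)=\{a:w_a\ge t\}$. Take the first point $(t,j)$ with $j\le|S(t)|$. Return the $a\in S(t)$ that maximizes $\langle g,u_a\rangle/|u_a|$.

The chosen $t$ has density $|S(t)|/W$, and given $t$ the output is uniform on $S(t)$. So $a$ is returned with probability exactly $w_a/W$.

**Lemma 8.** *Let $u$ and $v$ be inputs with weights $w_a$ and $w'_a$. Suppose that the numbers $\mu_{ab}=\langle u_a,v_b\rangle$ are nonnegative, with row sums at most $w_a$ and column sums at most $w'_b$. Put $\Delta=\frac12\sum_a|u_a-v_a|^2$ and $J=\sum_{a\ne b}\mu_{ab}$. If both runs use the same randomness, then for $0<\zeta\le1/10$,*

$$W\Pr[\text{outputs differ}]\le(1+O(\sqrt\zeta))\,b_p\sqrt{W\bigl(\Delta+\tfrac J{p-1}\bigr)}+O(\Delta/\zeta).$$

*Proof.* Write $\Delta_a=|u_a-v_a|^2=(w_a-\mu_{aa})+(w'_a-\mu_{aa})$. This number bounds $|w_a-w'_a|$ and the off-diagonal sums in row $a$ and in column $a$. The same identity gives $J\le\Delta$. We may assume $\Delta\le W/4$, so that $v$ has total weight at least $W/2$.

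The sets of points accepted by the two runs differ in measure at most $2\Delta$. So the runs take different points with probability at most $2\Delta/W$. Let

$$G(t)=\{a:\ \min(w_a,w'_a)\ge t,\ \ \Delta_a\le\zeta w_a\}.$$

Then $\int|S(t)\setminus G(t)|\,dt=O(\Delta/\zeta)$, and likewise for $v$. Hence each run returns a label outside $G(t)$ with probability $O(\Delta/(\zeta W))$. It remains to bound $\int|G(t)|\,q(t)\,dt$, where $q(t)$ is the probability that the two maximizers over $G(t)$ differ.

Fix $t$ with $r=|G(t)|\ge2$. For $a,b\in G(t)$ put $C_{ab}=\mu_{ab}/\sqrt{w_aw'_b}$, and let $E=I-C$. The matrix $(\mu_{ab})$ on $G(t)$ is strictly diagonally dominant, so $\det C>0$. All entries of $E$ are $O(\zeta)$.

Put $x=\operatorname{tr}E$ and $y=\sum_{a\ne b}C_{ab}$. Since $C$ has operator norm at most one, $x-y=\mathbf 1^TE\mathbf 1\ge0$. Lemma 18 in the appendix gives

$$r\,q(t)\le b_r\sqrt r\Bigl(\sqrt{x+\tfrac y{r-1}}+O(\|E\|_F)\Bigr)\le b_p\sqrt r\Bigl(\sqrt{x+\tfrac y{p-1}}+O(\|E\|_F)\Bigr).$$

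For the second inequality, write $x+\frac y{r-1}=(x-y)+\frac r{r-1}y$ and use Lemma 17.

The entry $(a,b)$ is present only for $t\le\sqrt{w_aw'_b}$, and $E_{aa}\le\Delta_a/(2\sqrt{w_aw'_a})$. Therefore

$$\int r\,dt\le W,\qquad \int x\,dt\le\Delta,\qquad\int y\,dt\le J,\qquad\int\|E\|_F^2\,dt=O(\zeta\Delta).$$

The Cauchy–Schwarz inequality finishes the proof. □

For $p^k\,\|\,m$, the residue classes mod $p^j$, $0\le j\le k$, form a $p$-ary tree of subsets of $\boldsymbol Z_m$. For a given variable, a node $B$ has the vector $\sum_{a\in B}u_a$, and its weight $w(B)$ is the squared length of this vector. An equation such as $y=px$ matches nodes of different depths. For that reason we count steps from a starting node that depends on the variable.

**Algorithm 3.** Given $\varepsilon$, put $\zeta=\varepsilon^{1/3}$ and solve the semidefinite program. For each $p^k\,\|\,m$ do the following.

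1. Draw a uniform $\tau\in[\zeta,2\zeta]$. Call a node *heavy* if its weight exceeds $1-\tau$.
2. Start each variable at its deepest heavy node.
3. Descend to a leaf by repeatedly applying Algorithm 2 to the children of the current node. Every variable uses the $i$th independent copy of the randomness in its $i$th step.

Combine the resulting residues by the Chinese remainder theorem.

A variable visits the node $B$ with probability at most $w(B)/(1-2\zeta)$. In particular the expected running time is polynomial in $m$ and the size of the instance.

**Theorem 9.** *Let $m\ge2$ and $0<\varepsilon\le10^{-3}$. On systems of equations $ax+by=c\bmod m$ with optimum at most $\varepsilon$, Algorithm 3 has expected loss at most $(1+O(\varepsilon^{1/6}))C_m\sqrt\varepsilon$.*

*Proof.* Fix an equation of cost $\epsilon$ and a prime power $p^k\,\|\,m$. We bound the probability that the equation fails mod $p^k$. If it is unsatisfiable then $\epsilon=1$, and the bound below is trivial. If it holds identically there is nothing to prove.

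Otherwise, divide by $\gcd(a,b,p^k)$ and exchange $x$ and $y$ if necessary. The equation becomes

$$y\equiv\alpha x+\beta\pmod{p^{s+\ell}},\qquad\text{where }\gcd(\alpha,p^{s+\ell})=p^s\text{ and }s+\ell\le k .$$

For $0\le j\le\ell$, match the node $B=\{x\equiv z \bmod p^j\}$ with the node $B'=\{y\equiv\alpha z+\beta\bmod p^{s+j}\}$. The matching is injective. For $j<\ell$ it maps the children of $B$ onto those of $B'$. Put

$$e_j=1-\sum_{B\text{ of depth }j}\mu(B\times B').$$

Then $0\le e_0\le\dots\le e_\ell\le\epsilon$, and matched nodes differ in weight by at most $\epsilon$.

At each depth, at most two matched pairs contain a node of weight above $1/2$. So except with probability $O(k\epsilon/\zeta)$, every $B$ is heavy exactly when $B'$ is. In that case there are two possibilities. Either a matched pair with $j=\ell$ is heavy, and the equation holds, or the two variables start at matched nodes. They then use the same randomness at each step, and the equation holds unless some step up to depth $\ell$ selects unmatched children.

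For the step to depth $j$, the parameters of Lemma 8 satisfy $\sum_B\Delta_B\le e_j$ and $\sum_BJ_B=e_j-e_{j-1}$, where $B$ ranges over depth $j-1$. By that lemma and Cauchy–Schwarz, the equation fails mod $p^k$ with probability at most

$$(1+O(\sqrt\zeta))\,b_p\sum_{j=1}^\ell\sqrt{e_j+\frac{e_j-e_{j-1}}{p-1}}+O(k\epsilon/\zeta).$$

The first summand is at most $\sqrt{p/(p-1)}\sqrt{e_1}$. For $j\ge2$ the summand is at most $\sqrt{2e_j-e_{j-1}}\le\sqrt{e_j}+(\sqrt{e_j}-\sqrt{e_{j-1}})$. The differences telescope, so the sum is at most $(k-1+\sqrt{p/(p-1)})\sqrt\epsilon$.

Add over the primes and average over the equations. The expected loss is at most $(1+O(\sqrt\zeta))C_m\sqrt\varepsilon+O(L\varepsilon/\zeta)$. Since $L=O(C_m)$, the theorem follows. □

## 4 Negative results

We construct integrality gaps from Gaussian space, following the approach of Feige and Schechtman [13] for Max Cut.

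Let $X=(X_1,X_2,\dots)$ consist of independent standard Gaussian blocks, and let $X'$ be an independent copy. Given angles $\theta=(\theta_i)$, put $Y_i=X_i\cos\theta_i+X'_i\sin\theta_i$. For a measurable function $f$ with finitely many values, write $N_f(\theta)=\Pr[f(X)\ne f(Y)]$. We use two standard facts.

- **(N1)** $N_f(j\theta)\le jN_f(\theta)$ for every positive integer $j$.
- **(N2)** For angles in $[0,\pi/2]$, $N_f$ is nondecreasing in each angle, and $\Pr[f(X)\ne f'(Y)]\ge\frac12(N_f(\theta)+N_{f'}(\theta))$.

The first is a union bound over $j$ successive rotations [18]. The second holds because the noise operator is diagonal in the Hermite basis, with eigenvalues that are products of powers of the $\cos\theta_i$.

**Definition 5.** Let a finite group $H$ act on $D$, and fix $o\in D$. Let $\Omega=\{X\in(\boldsymbol R^n)^H:\sum_aX_a=0\}$, with the action $(hX)_a=X_{h^{-1}a}$. A function $f:\Omega\to D$ is *folded* if $f(hX)=hf(X)$ almost everywhere.

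A *test* consists of a distribution $\mu$ on $H$ that is not a point mass, and an $H$-invariant binary relation $R$. We require every translate $\{(x,y):(hx,h'y)\in R\}$ to belong to the template. The test draws jointly Gaussian $X,Y$, each standard in $\Omega$, with

$$\operatorname{Cov}(X_a,Y_b)=\bigl(\mu(a^{-1}b)-1/|H|\bigr)I_n,$$

and checks that $(f(X),f(Y))\in R$. Its *cost* is $\mu\{h:(o,ho)\notin R\}$.

**Lemma 10.** *Suppose that a distribution on finitely many tests has expected cost at most $\varepsilon$. Suppose also that, for all $n$, every folded function fails with probability at least $\ell$. Then for every $\gamma>0$ it is **NP**-hard to distinguish optimum at most $\varepsilon+\gamma$ from optimum at least $\ell-\gamma$.*

*Proof.* View $X$ as an $n\times|H|$ matrix and put $U=X(X^TX)^{-1/2}$, taking the inverse on $\mathbf 1^\perp$. With $\mathbf e$ orthogonal to $\boldsymbol R^n$, the vectors

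$$u_a(X)=\mathbf e/|H|+U_a/\sqrt{|H|}$$

are orthogonal and sum to $\mathbf e$. Up to scaling they form an orthogonal porcupine in the sense of [1]. By the law of large numbers, $\langle u_a(X),u_b(Y)\rangle\to\mu(a^{-1}b)/|H|$ in probability as $n\to\infty$.

The group acts freely on the compact set of possible matrices $U$. Partition this set into finitely many cells of small diameter that $H$ permutes freely. Introduce one variable for each orbit of cells, representing the value of $f$ on a chosen cell of the orbit. Assignments then define folded functions, and each outcome of a test is a constraint from the template. This instance has optimum at least $\ell$.

Give each variable the vectors $u_a$ of a point in its chosen cell. For large $n$ and small cells, all but an arbitrarily small weight of outcomes involve two distinct variables and have inner products arbitrarily close to the limit above. Delete the other outcomes. To make the inner products in the remaining constraints nonnegative, mix the Gram matrix with a small multiple of the one for independent uniform labels. Finally, give each label $c\in D$ the sum of the vectors $u_a$ with $ao=c$.

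The result is a feasible solution of value at most $\varepsilon+o(1)$ for an instance with optimum at least $\ell-o(1)$. Apply Theorem 1. □

### 4.1 General templates

**Lemma 11.** *Suppose that a group $H$ of automorphisms of a section of $\Gamma$ has no fixed point. Then there is $c>0$ such that, for all small $\varepsilon>0$, it is **NP**-hard to distinguish optimum at most $\varepsilon$ from optimum at least $c\sqrt\varepsilon$.*

*Proof.* Let the section be $B/\theta$. First consider the template on $B/\theta$ with constraints $y=h(x)$, $h\in H$. Take the test in which $R$ is equality and $\mu$ is the identity with probability $1-\varepsilon$ and uniform otherwise. Its cost is at most $\varepsilon$, and it applies the single angle $\omega=\arccos(1-\varepsilon)\ge\sqrt\varepsilon$.

The distribution of a folded $f$ is $H$-invariant, so no value has probability above $1/2$. Thus $N_f(\pi/2)\ge1/2$. With $j=\lceil\pi/(2\omega)\rceil$, the facts (N1) and (N2) give $N_f(\omega)\ge1/(2j)\ge\sqrt\varepsilon/7$. Lemma 10 gives the claimed gap for this template.

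To return to $\Gamma$, replace each constraint $y=x$ by $x=h(z)$ and $y=h(z)$, with a new variable $z$ and some $h\ne1$. For $h\ne1$, the relation $\{(a,b)\in B^2:h(a/\theta)=b/\theta\}$ is preserved by all polymorphisms. It is therefore defined by a fixed gadget of constraints from $\Gamma$ and equalities, with auxiliary variables [5]. We remove the equalities by identifying variables. This does not identify the two free variables, because the relation contains a pair with $a\ne b$. Substituting the gadgets changes the optimum by at most a constant factor. □

Combining the results so far, we obtain the classification.

**Theorem 12.** *Let $\Gamma$ be a finite core with a Maltsev polymorphism, and let $\varepsilon$ denote the optimum. Exactly one of the following cases applies.*

1. *$\Gamma$ has a majority polymorphism and symmetric polymorphisms of all arities. Then expected loss $O(\varepsilon)$ is achievable in randomized polynomial time.*
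2. *$\Gamma$ has a majority polymorphism and lacks a symmetric polymorphism of some arity. Then expected loss $O(\sqrt\varepsilon)$ is achievable in randomized polynomial time. For some $c>0$ and all small $\varepsilon>0$, it is **NP**-hard to distinguish optimum at most $\varepsilon$ from optimum at least $c\sqrt\varepsilon$.*
3. *$\Gamma$ has no majority polymorphism. Then no polynomial time algorithm has loss tending to zero with $\varepsilon$, unless $\mathbf P=\mathbf{NP}$.*

*The constants depend on $\Gamma$.*

*Proof.* The algorithms come from Theorem 7. In case 2, the same theorem shows that $\Gamma$ does not have fixed points, so Lemma 11 applies. Case 3 is Theorem 2. □

**Corollary 13.** *For every nonzero finite ring, the equations $ax+by=c$ fall under case 2 or case 3.*

*Proof.* Polymorphisms commute with translations. A symmetric polymorphism applied to the list of all ring elements would give an element fixed by every translation, which is impossible. □

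### 4.2 Equations mod m

Let $H=D=\boldsymbol Z_m$, acting by translation, and let $o=0$. Fourier analysis splits $\Omega$ into independent blocks $\Omega_d$, one for each divisor $d>1$ of $m$. The block $\Omega_d$ corresponds to the characters of order exactly $d$. We use two kinds of tests.

The *noise test* checks equality. Its distribution $\mu$ is $0$ with probability $1-\varepsilon$ and a uniform unit otherwise, so its cost is $\varepsilon$. On $\Omega_d$ the correlation between $X$ and $Y$ is $1-\varepsilon$ plus $\varepsilon$ times the mean of the primitive $d$th roots of unity. This equals $1-\varepsilon p/(p-1)$ if $d$ is a prime $p$, and $1-\varepsilon$ if $d$ is a higher prime power.

The *$d$-test*, for a divisor $1<d<m$, checks $(m/d)x=(m/d)y$, that is, $x\equiv y\pmod d$. Its distribution is uniform on the multiples of $d$, so its cost is zero. It keeps the blocks $\Omega_e$ with $e\mid d$ and resamples all others.

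Fix a folded $f$. Let $v_d$ be the probability that it fails the $d$-test, and put $v_m=0$. The $d$-tests force $f$ to choose its digits almost in sequence, and we show that each digit then contributes separately to the noise test. The numbers $v_d$ may be much larger than the contribution of one digit, so we compare several scales of noise.

List the prime powers $q_1,\dots,q_L$ dividing $m$, ordered by prime and then by exponent. Put $d_j=\operatorname{lcm}(q_1,\dots,q_j)$, with $d_0=1$. For $q_j=p^e$ we define:

- the digit $f_j$, which is the coefficient of $p^{e-1}$ in the base $p$ expansion of $f\bmod p^e$;
- the block $X_j$, which collects the $\Omega_d$ with $d\mid d_j$ and $d\nmid d_{j-1}$;
- the angle $\theta_j$, equal to $\sqrt{2\varepsilon p/(p-1)}$ if $e=1$ and to $\sqrt{2\varepsilon}$ otherwise;
- the number $\lambda_j=M_p\theta_j/\sqrt\pi$.

For an interval $I\subseteq\{1,\dots,L\}$ put $\Lambda_I=\sum_{j\in I}\lambda_j$ and $f_I=(f_j)_{j\in I}$. The sum over all $j$ is $\Lambda=C_m\sqrt\varepsilon$.

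Apply the angle $s\theta_j$ to $\Omega_{q_j}$ for each $j\in I$, and the angle zero everywhere else. Let $N_I(s)$ be the conditional probability that $f_I$ changes, given the blocks $X_j$ with $j\notin I$. Define the deficit

$$\delta_I(s)=\mathrm E\bigl[(\Lambda_I-N_I(s)/s)_+\bigr].$$

By (N1), $\delta_I(s)\le\delta_I(2s)$. Since $\arccos(1-x)\ge\sqrt{2x}$, the fact (N2) gives, for $\varepsilon\le1/2$,

$$\Pr[f\text{ fails the noise test}]\ge\Lambda-\delta_{\{1,\dots,L\}}(1). \tag{5}$$

**Lemma 14.** *For every $\eta>0$ there is $\kappa_0>0$ such that $s\lambda_j\le\kappa_0$ implies $\delta_{\{j\}}(s)\le(\eta+2v_{q_j})\lambda_j$.*

*Proof.* Let $q=q_j=p^e$. Translation by $q/p$ fixes the blocks $\Omega_d$ with $d\mid q/p$, preserves the measure, and adds one to $f_j$ mod $p$. So $f_j$ is uniform given those blocks.

Now condition on all blocks except $\Omega_q$. Let $\beta$ be the total variation distance of the conditional law of $f_j$ from uniform. Resampling the blocks with $d\nmid q$ makes this law uniform, and it changes $f_j$ with average probability at most $v_q$. Hence $\mathrm E\beta\le v_q$. Apply Lemma 19 under each conditioning and average. □

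**Lemma 15.** *Split $I$ into a lower interval $I'$, with last element $j$, and an upper interval $I''$. If $s\Lambda_I\le1/2$, then*

$$\delta_I(s)\le\delta_{I'}(s)+\delta_{I''}(s)+s\Lambda_I^2+2v_{d_j}/s .$$

*Proof.* All angles involved are at most $\pi/2$, because $M_p\ge1/\sqrt\pi$. Condition on the blocks outside $I$. Write $(X',X'')$ and $(Y',Y'')$ for the blocks in $I'$ and $I''$ before and after the noise. Let $Z$ be an independent copy of $X''$, and put

$$v=\Pr[f_{I'}(X',X'')\ne f_{I'}(X',Z)].$$

The digits in $I'$ are determined by $f\bmod d_j$. So by (N2), the average of $v$ over the conditioning is at most $v_{d_j}$.

Let $A$ be the event $f_{I'}(X',Z)\ne f_{I'}(Y',Z)$. Then

$$N_I(s)\ge\Pr[A]+\Pr\bigl[\overline A,\ f_{I''}(X',X'')\ne f_{I''}(Y',Y'')\bigr]-2v .$$

Put $n'=\min(N_{I'}(s),s\Lambda_{I'})$, a function of the upper blocks. Put $n''=\min(N_{I''}(s),s\Lambda_{I''})$, a function of the lower blocks. We have $\Pr[A]\ge\mathrm En'$.

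The event $A$ is determined by $X'$, $Y'$ and $Z$. Given these, (N2) shows that $f_{I''}$ changes with probability at least $\frac12(n''(X')+n''(Y'))$. Therefore

$$N_I(s)\ge\Pr[A]\,(1-s\Lambda_{I''})+\mathrm En''-2v\ge\mathrm En'+\mathrm En''-s^2\Lambda_I^2-2v .$$

Subtract this from $s\Lambda_I$. The resulting upper bound is nonnegative, so it also bounds the positive part. Divide by $s$ and average over the conditioning. □

**Theorem 16.** *For every $\eta>0$ there is $\delta>0$ with the following property. If $m\ge2$ and $\varepsilon>0$ satisfy $C_m\sqrt\varepsilon\,\log_2^2(2L)\le\delta$, then it is **NP**-hard to distinguish systems of equations $ax+by=c\bmod m$ with optimum at most $\varepsilon$ from those with optimum at least $(1-\eta)C_m\sqrt\varepsilon$.*

*Proof.* Assume $\eta<1/4$. Halve the interval $\{1,\dots,L\}$ repeatedly, obtaining a binary tree with at most $T=\lceil\log_2L\rceil+1$ layers. For a leaf $I=\{j\}$ put $d(I)=q_j$. For an interval $I$ that is split after $j$ put $d(I)=d_j$.

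For each $I$ with $d(I)\ne m$, run the $d(I)$-test with probability $\eta\Lambda_I/(T\Lambda)$. These probabilities sum to at most $\eta$. With the remaining probability run the noise test. The expected cost is at most $\varepsilon$.

Suppose that a folded $f$ fails with probability at most $\Lambda$. Then

$$\sum_I\Lambda_Iv_{d(I)}\le T\Lambda^2/\eta. \tag{6}$$

Put $\kappa=\min(\eta,\kappa_0)/T$. For small $\delta$ we have $\Lambda\le\kappa$. Let $s_I\ge1$ be the power of two with $\kappa/2<s_I\Lambda_I\le\kappa$. These scales do not decrease as we go down the tree. Lemma 15 and the inequality $\delta_I(s)\le\delta_I(2s)$ give

$$\delta_I(s_I)\le\delta_{I'}(s_{I'})+\delta_{I''}(s_{I''})+\kappa\Lambda_I+4\Lambda_Iv_{d(I)}/\kappa .$$

Sum over the tree, use Lemma 14 at the leaves, and apply (6). We get

$$\delta_{\{1,\dots,L\}}(1)\le\eta\Lambda+T\kappa\Lambda+\frac{4T\Lambda^2}{\kappa\eta}\le3\eta\Lambda .$$

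The last step holds for small $\delta$, because $T^2\Lambda\le4\delta$.

By (5), every folded function fails with probability at least $(1-4\eta)\Lambda$. Apply Lemma 10 with a slightly smaller $\varepsilon$ and a small $\gamma$, and rescale $\eta$. □

## 5 Conclusions

For every fixed finite Maltsev template, the optimal loss has order $\varepsilon$, has order $\sqrt\varepsilon$, or does not vanish. For two-variable equations mod a fixed $m$ it is $(1+o(1))C_m\sqrt\varepsilon$ as $\varepsilon\to0$.

The constants in Theorem 7 come from an induction over sections and are probably far from optimal. It would be interesting to find an analogue of (1) for all finite rings in case 2. Theorem 16 also leaves open the range where $C_m\sqrt\varepsilon$ lies between $1/\log^2(2L)$ and a constant.

## A Three lemmas on Gaussian vectors

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The *perimeter* of a partition is the Gaussian surface measure of its interfaces, each counted once.

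Let $Z$ be a standard Gaussian vector in $\boldsymbol R^r$, let $t\in\boldsymbol R^r$, and put $J=\arg\max_j(Z_j+t_j)$. The gradient of $\max_j(z_j+t_j)$ jumps by a vector of length $\sqrt2$ across each interface. Gaussian integration by parts therefore gives

$$\text{perimeter of the partition defined by }J=\mathrm E[Z_J]/\sqrt2. \tag{7}$$

**Lemma 17.** *Both $M_r^2$ and $M_r^2\,r/(r-1)$ increase with $r\ge2$.*

*Proof.* We have $M_{r+1}-M_r=\int\Phi^r(1-\Phi)$ and $M_{r+1}=r(r+1)\int\varphi^2\Phi^{r-1}$. Cauchy–Schwarz, applied to the covariance of a normal variable with the indicator of a half-line, gives $\varphi^2\le\Phi(1-\Phi)$. Hence

$$M_r^2/M_{r+1}^2\le\bigl(1-\tfrac1{r(r+1)}\bigr)^2\le1-r^{-2}.\qquad\square$$

**Lemma 18.** *Let $X,Y$ be jointly Gaussian standard vectors in $\boldsymbol R^r$, $r\ge2$, whose cross-covariance $C$ has $\det C>0$. Put $E=I-C$, $x=\operatorname{tr}E$ and $y=\sum_{a\ne b}C_{ab}$. Then*

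$$\Pr[\arg\max X\ne\arg\max Y]\le\frac{b_r}{\sqrt r}\Bigl(\sqrt{x+\tfrac y{r-1}}+O(\|E\|_F)\Bigr).$$

*Proof.* Let $\Pi$ be the projection onto $\mathbf 1^\perp$ and put $\xi=\|E\|_F$. A direct calculation gives $\operatorname{tr}(\Pi E)/(r-1)=(x+\frac y{r-1})/r$.

Write the polar decomposition $C=Q^TP$, where $Q$ is a rotation and $0\prec P\preceq I$. Since $Q^T$ is the orthogonal matrix nearest to $C$, we have $\|I-P\|_F\le\xi$ and $\|Q-I\|_F\le2\xi$. So $Q=\exp A$ for a skew-symmetric $A$ with $\|A\|_F=O(\xi)$.

Now $C=P+(Q^T-I)+(Q^T-I)(P-I)$ and $\operatorname{tr}\Pi(Q^T-I)\le0$. Hence $\operatorname{tr}\Pi(I-P)\le\operatorname{tr}\Pi E+2\xi^2$. The matrix $\Theta=\arccos P$ thus satisfies

$$\operatorname{tr}\Pi\Theta^2\le2\operatorname{tr}\Pi E+O(\xi^2).$$

We join $X$ to $QX$, and $QX$ to $Y$, by smooth paths $Z_t$, $0\le t\le1$, of standard Gaussian vectors. The maximizer changes only when a path meets a face $F_{ab}=\{z_a=z_b=\max z\}$. This face has unit normal $n_{ab}=(e_a-e_b)/\sqrt2$. The faces have equal measure, with total $M_r/\sqrt2$ by (7). By Rice's formula [2], the expected rate of crossings is

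$$\frac{M_r}{\sqrt2}\operatorname*{avg}_{a<b}\mathrm E\bigl[\,|\langle n_{ab},\dot Z_t\rangle|\ \big|\ Z_t\in F_{ab}\bigr].$$

We use below that the average of $n_{ab}n_{ab}^T$ is $\Pi/(r-1)$.

For the path from $QX$ to $Y$, write $Y=\cos\Theta\,QX+\sin\Theta\,X'$ with $X'$ independent and standard, and replace $\Theta$ by $t\Theta$. The velocity is independent of the position and has covariance $\Theta^2$. The rate is therefore at most

$$M_r\sqrt{\frac{\operatorname{tr}\Pi\Theta^2}{\pi(r-1)}}\le b_r\sqrt{\frac{\operatorname{tr}\Pi E}{r-1}}+O\Bigl(\frac{b_r\xi}{\sqrt r}\Bigr).$$

For the path $Z_t=\exp(tA)X$, it suffices to show that $\mathrm E[\langle n_{ab},AZ\rangle^2\mid Z\in F_{ab}]$ has average $O(\xi^2/r)$. Each face is a cone, so the conditional second-moment matrix of $Z$ has trace $r-1$. This settles $r\le3$.

For $r\ge4$, the matrix has eigenvalue one on $\mathbf 1$. By symmetry it is scalar on the $(r-3)$-dimensional space of sum-zero vectors supported outside $\{a,b\}$, with eigenvalue at most three. The remaining direction in the face is $n'=e_a+e_b-\frac2r\mathbf 1$, which has length at least one. So the conditional second moment is at most

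$$3|A^Tn_{ab}|^2+r\langle n_{ab},An'\rangle^2 .$$

The first term has average $O(\xi^2/r)$. So does the second, because

$$\sqrt2\,\langle n_{ab},An'\rangle=2A_{ab}-\tfrac2r\bigl((A\mathbf 1)_a-(A\mathbf 1)_b\bigr)$$

has mean square $O(\xi^2/r^2)$. □

The last lemma uses three known results.

- If $A$ is a measurable set, $0<\sigma<1$ and $u(x)=\Pr[\sigma x+\sqrt{1-\sigma^2}Z\in A]$, then $|\nabla\Phi^{-1}(u)|\le\sigma/\sqrt{1-\sigma^2}$ [3].
- If $X$ and $Y$ are at angle $\omega$, then $\Pr[X\in A,\,Y\notin A]\le\omega\operatorname{Per}(A)/\sqrt{2\pi}$ [20].
- Among partitions of Gaussian space with prescribed positive measures, those of the form $\arg\max_j(z_j+t_j)$ have the least perimeter [21]. Dummy coordinates may be added to make the dimension large enough.

The random threshold in the proof is Neeman's method for a single set [22]. Heilman [15] gave a related statement for small noise.

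**Lemma 19.** *For every $\eta>0$ there is $\delta>0$ such that the following holds for all $n$ and all $r\ge2$. Suppose that the law of $f:\boldsymbol R^n\to\{1,\dots,r\}$ is within total variation distance $\beta$ of uniform, and that $0<M_r\theta\le\delta$. Then $N_f(\theta)\ge(1-\eta-2\beta)M_r\theta/\sqrt\pi$.*

*Proof.* Write $N=N_f$ and $n_0=N(\theta)/\theta$. We may assume that $\eta$ is small, $n_0\le M_r$ and $\beta<1/2$. Labels of measure zero are ignored. We construct a partition close to $f$ with perimeter at most $(1+O(\eta))\sqrt{\pi/2}\,n_0$, and then apply [21].

*Smoothing.* Given an angle $\omega<\pi/2$, let $u_j$ be the smoothing of the set $\{f=j\}$ with $\sigma^2=\cos\omega$. Put $z_j=\Phi^{-1}(u_j)$. Then

$$|\nabla z_j|\le\sqrt2/\omega,\qquad N(\omega)=\mathrm E\Bigl[1-\sum_ju_j^2\Bigr],\qquad\mathrm E[1-u_{f(X)}(X)]\le N(\omega).$$

Let $\psi=2\Phi(1-\Phi)$, and define

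$$s=1-\sum_ju_j^2-\sum_j\psi(z_j)1_{z_j>0},\qquad S(\omega)=\mathrm E\,s .$$

If some $u_i>1/2$, then $s$ is the sum of $u_ju_l$ over ordered pairs of distinct labels other than $i$. Otherwise $s\ge1/2$.

Draw $\tau>0$ with density $\sqrt\pi\,\psi$. The sets $A_j=\{z_j>\tau\}$ are disjoint, and the coarea formula gives

$$\mathrm E\sum_j\operatorname{Per}(A_j)\le\sqrt{2\pi}\,\bigl(N(\omega)-S(\omega)\bigr)/\omega. \tag{8}$$

*Choosing the angle.* Since $\Pr[\tau\ge z]\le3(1-\Phi(z))$, we have $\Pr[X\notin A_{f(X)}]\le3N(\omega)$. For an integer $R$, the bound from [20] and (8) now give

$$N(R\omega)\le R\bigl(N(\omega)-S(\omega)\bigr)+6N(\omega).$$

Divide by $R\omega$ and sum over $\omega=R^i\theta$ for $0\le i<R$. We take $\delta$ small enough that $R^R\theta<\pi/2$. By (N1), all these angles satisfy $N(\omega)/\omega\le n_0$. The sum telescopes to $\sum S(\omega)/\omega\le7n_0$. Fix one of the angles for which $S(\omega)/\omega\le7n_0/R$.

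*Completing the partition.* Choose $\tau_0$ with $\Pr[\tau>\tau_0]=\eta$, and condition on $\tau\le\tau_0$. Put $\alpha_0=(1-\Phi(\tau_0))/3$ and draw $\alpha$ uniformly from $[\alpha_0,2\alpha_0]$. Order the labels increasingly or decreasingly, with equal probability.

Let $f_0(x)$ be the first label with $u_j(x)>\alpha$, or a fixed label if there is none. Put $\tilde f=j$ on $A_j$, and $\tilde f=f_0$ outside all $A_j$. Up to null sets, the interfaces of $\tilde f$ are of two kinds.

1. Points of $\{z_j=\tau\}$ where $f_0\ne j$. If at most one other label exceeds $\alpha$ at such a point, then $f_0\ne j$ for at most one of the two orders. If two others exceed $\alpha$, then $s\ge2\alpha_0^2$.
2. Points of $\{u_i=\alpha\}$ outside all $A_j$. Here $\max_ju_j\le1-3\alpha_0$, so again $s\ge2\alpha_0^2$. At any point, at most $1/\alpha_0$ labels have $u_i\ge\alpha_0$.

Apply the coarea formula in $\tau$ to the first kind and in $\alpha$ to the second, and use Markov's inequality for $s$. The expected perimeter of $\tilde f$ is at most

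$$\frac{\sqrt{\pi/2}}{1-\eta}\cdot\frac{N(\omega)}\omega+K_\eta\frac{S(\omega)}\omega,$$

where $K_\eta$ depends only on $\eta$. Choose $R\ge K_\eta/\eta$. Then some outcome has perimeter at most $(1+O(\eta))\sqrt{\pi/2}\,n_0$. For every outcome,

$$\Pr[\tilde f\ne f]\le N(\omega)/(3\alpha_0)\le R^R\delta/(3\alpha_0),$$

which is at most $\eta$ for small $\delta$.

*The perimeter bound.* The law of $\tilde f$ is at distance $\beta'\le\beta+\eta$ from uniform. By [21] and (7), its perimeter is at least $\mathrm E[Z_J]/\sqrt2$, where $J=\arg\max_j(Z_j+t_j)$ has the same law. Empty cells are given $t_j=-\infty$.

Among all random labels with this law, $J$ maximizes $\mathrm E[Z_J]$, because it maximizes $Z_j+t_j$ pointwise. One competitor is obtained by altering $\arg\max Z$ with total probability $\beta'$, using only its value and independent randomness. Given $\arg\max Z=j$, the mean of $Z_j$ is $M_r$ and that of any other coordinate is $-M_r/(r-1)$. So $\mathrm E[Z_J]\ge(1-2\beta')M_r$.

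Comparing the two bounds on the perimeter gives $n_0\ge(1-O(\eta)-2\beta)M_r/\sqrt\pi$. Rescaling $\eta$ proves the lemma. □
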